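# Differentially Private Sparse Vectors with Exactly Optimal Error: Forced Independence, Tight Space, and Tight Access Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-sparse histogram of dimension $d$ can be released with differential privacy in $O(k)$ words, with fast access and with per-entry error within a constant factor of optimal. We ask what it costs to remove the constant factor.

We show that optimal error dictates the structure of the mechanism. Every purely private representation whose expected per-entry error matches the geometric mechanism is, on the zero vector, a $k$-wise independent hash function. Consequently it needs $\Omega(k\log d)$ bits, even for sets and with free shared randomness. With $O(k)$ words it needs $\Omega(\min\{k,\log d\})$ cell probes per access. We give a mechanism that meets both bounds and has exactly the geometric error distribution.

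Approximate differential privacy is provably faster: for $d=k^{O(1)}$, a constant number of probes suffices already at $\delta=2^{-k^{0.99}}$. Finally, if a set arrives as a stream and the memory must be private at each step, then coming within $\gamma$ of the optimal error takes $\Theta(\min\{d,k/(\gamma+\delta)\})$ bits.

## 1 Introduction

The best way to release a single count with $\varepsilon$-differential privacy is known exactly: add two-sided geometric noise, the discrete counterpart of Laplace noise [6, 10]. Doing so for every entry of a histogram costs no further privacy. However, the output is dense, which is prohibitive when only $k$ out of $d\gg k$ entries are non-zero.

Balcer and Vadhan [3] compressed the noisy histogram by generating the noise from a highly independent hash function. Their error is close to geometric, but an access reads the whole representation. Aumüller, Lebeda, and Pagh [2] introduced the Approximate Laplace Projection (ALP), which needs only universal hashing. It uses $O(k)$ words and has access time $O(\log d)$. Its error is optimal up to a constant factor, which is roughly 5 or 6 in their simulations.

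Does the projection have to be *approximate*? A per-entry guarantee concerns one entry at a time, so it does not seem to ask for any independence between entries. One might therefore hope to combine the accuracy of the dense mechanism with the speed of a hash table. We show that this is impossible, and we determine what is possible instead.

### 1.1 Our results

A representation has *excess* $\gamma$ if its expected error, on every entry of every input, exceeds that of the geometric mechanism by at most $\gamma$. It is *exact* if it has excess $0$ and satisfies pure differential privacy.

**Theorem 1.1** (Informal version of Theorems 4.3, 5.2, 6.3, and 6.5). *Consider $k$-sparse histograms of dimension $d\ge k^2$.*

1. *On the zero vector, the estimates of an exact representation are $k$-wise independent. Such a representation needs $\Omega(k\log d)$ bits, even if all entries are $0$ or $1$.*
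2. *With $s$ words of space, where $Ck\le s\le d$ for a constant $C$, the optimal access time of an exact representation is*
$$\Theta\left(\min\left\{k,\ \frac{\log d}{\log(s/k)}\right\}\right).$$
3. *With excess $0$ and $(\varepsilon,\delta)$-differential privacy, where $\log^2d\le\log(1/\delta)\le k/\log d$, the optimal access time is*
$$\Theta\left(\frac{\log d}{\log(s/\log(1/\delta))}\right).$$

For $s=\Theta(k)$ and $k=\Omega(\log d)$, the setting of [2], part 2 gives $\Theta(\log d)$. Without privacy, a perfect hash table of the same size has zero error and constant access time. To our knowledge this is the first cell-probe lower bound for a static data structure that is caused by the privacy of its contents. Parts 2 and 3 also separate pure from approximate differential privacy in access time.

The cost is much higher if the representation must be built in one pass.

**Theorem 1.2** (Informal version of Theorem 7.3). *Fix $\varepsilon$. Representing a stream of $k$ items as a set with excess $\gamma$, such that the memory is $(\varepsilon,\delta)$-differentially private at each step, takes $\Theta(\min\{d,k/(\gamma+\delta)\})$ bits.*

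Two limitations should be kept in mind. Access time is measured in cell probes, and our matching upper bounds use a non-explicit matrix. Moreover, the time lower bound is super-constant only when $\gamma+\delta\le d^{-\omega(1)}$. It does not rule out constant access time with error $O(1/\varepsilon)$, which is the question left open in [2].

### 1.2 Techniques

An optimal estimate of $x_i$ is also an optimal test between two neighboring values of $x_i$. Such a test leaves no slack in the privacy inequalities, so it determines the likelihood ratio of the *entire output*. Changing one entry at a time expresses the output distribution on any input as a product of known factors times the output distribution on the zero vector. Each of these distributions has total mass one, and the resulting equations are equivalent to $k$-wise independence. A robust version of this argument, combined with cell sampling, gives the time lower bound.

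For the upper bound we follow the conditioning idea of [3]. Geometric probabilities cannot in general be produced exactly from uniform field elements. We repair the rounding error with a $2k$-wise independent set of exceptions that never has more than $2k$ elements.

For streams, the likelihood-ratio argument shows that some update must set the answer for the new item while hardly disturbing the other answers. With little memory, however, the other answers predict the new one.

### 1.3 Overview

Section 2 gives definitions and Section 3 discusses earlier work. In Section 4 we prove that optimal error forces independence, and in Section 5 we derive the lower bounds. Section 6 presents the matching mechanisms, and Section 7 treats streams. We end with open problems in Section 8.

## 2 Preliminaries

**Problem Setup.** Inputs are vectors $x\in\{0,\dots,u\}^d$ with at most $k$ non-zero entries. The case $u=1$ is that of sets. We assume that $2\le k\le\sqrt d$, $1\le u\le d$, and $1/d\le\varepsilon\le1$, and that $d$ is sufficiently large. We write $e_i$ for the $i$th unit vector, and
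$$a=e^{-\varepsilon},\qquad p=\frac1{1+e^\varepsilon}\in\left(\tfrac14,\tfrac12\right),\qquad \sigma=e^\varepsilon-e^{-\varepsilon}\ge\frac2d .$$

**Model of Computation.** We use the cell-probe model with words of $w=\Theta(\log d)$ bits. A representation may use a public random string $\rho$ that is independent of the input and costs neither space nor time. A randomized encoder maps $(x,\rho)$ to a table $z$ of $s$ words. We denote the distribution of $(\rho,z)$ by $P_x$.

The estimate of $x_i$ is $D_i=D_i(\rho,z)$, and the access time is the number of words read, possibly adaptively, to compute it. Any coins of the estimator are included in $\rho$. We may assume $D_i\in\{0,\dots,u\}$, since clamping and random rounding do not increase the expected distance to an integer in this range. The mechanisms of Section 6 do not use $\rho$.

**Differential Privacy.** Two distributions $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. As in [2], a representation is $(\varepsilon,\delta)$-differentially private [6] if $P_x$ and $P_{x'}$ are $(\varepsilon,\delta)$-close for all inputs with $\|x-x'\|_1\le1$. Privacy is *pure* if $\delta=0$.

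**Utility Measures.** The geometric mechanism [10], clamped to $\{0,\dots,u\}$, maps $v$ to $y$ with probability
$$G(v,y)=c_y\,a^{|v-y|},\qquad c_0=c_u=\frac1{1+a},\quad c_y=\frac{1-a}{1+a}\ \text{ otherwise}.$$
Its expected error $g(v)=\sum_yG(v,y)|v-y|$ satisfies $p\le g(v)<1/\varepsilon$. For $u=1$ it is randomized response, and $g(0)=g(1)=p$.

**Definition 2.1.** A representation has *excess* $\gamma\ge0$ if $\mathbb E_{P_x}|D_i-x_i|\le g(x_i)+\gamma$ for all $x$ and $i$. It is *exact* if it has excess $0$ and is $(\varepsilon,0)$-differentially private.

The proof of Lemma 4.1 shows that this benchmark cannot be improved. Under pure privacy, an error below $g$ at one value of an entry forces an error above $g$ at another value.

**Hashing.** We use the following result of Larsen, Pagh, Persiano, Pitassi, Yeo, and Zamir.

**Lemma 2.2** ([14, Lemmas 3 and 5]). *Let $n\le d$ and $s'\ge4n$, and let $q\ge2ed$ be prime. There is a matrix $A\in\mathbb F_q^{d\times s'}$ in which any $n$ rows are linearly independent and each row has $O(1+\log d/\log(s'/n))$ non-zero entries.*

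For a uniformly random vector $h$, the entries of $Ah$ are then uniform and $n$-wise independent.

## 3 Related work

| Reference | Space (bits) | Access time | Per-entry error |
|---|---|---|---|
| Dense geometric mechanism [10] | $O(d\log(u+1))$ | $O(1)$ | excess $0$ |
| Balcer and Vadhan [3] | $\tilde O(\frac n\varepsilon\log d)$ | $\tilde O(\frac n\varepsilon\log d)$ | $O(1/\varepsilon)$ |
| Aumüller et al. [2] | $O(k\log d)$ | $O(\log d)$ | $O(1/\varepsilon)$ |
| Lolck and Pagh [15] | $O(n\log d)$ | $O(\log\log d)$ expected | $O(1/\varepsilon)$ |
| *Theorems 5.2 and 6.3* | $\Theta(k\log d)$ | $\Theta(\log d)$ | excess $0$ |
| Patel et al. [18], sets, $\delta>0$ | $O(k)$ | $O(\log(k/\delta))$ | excess $0$ |
| *Theorem 6.5*, $\delta>0$ | $O(k\log d)$ | $O\big(\frac{\log d}{\log(2+k/\log(d/\delta))}\big)$ | excess $0$ |

*Table 1: Comparison for $k=\Omega(\log d)$, where $n=\|x\|_1$. Earlier work counts running time, whereas we count cell probes.*

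Balcer and Vadhan [3] release an $(n+1)$-wise independent hash function, conditioned on the noisy values of the non-zero entries. They remark that their analysis appears to depend on this independence. We prove that high independence is necessary for every exact representation. Their lower bounds concern error, and do not restrict space or access time. Lolck and Pagh [15] speed up ALP by replacing its unary code with a noise-robust Gray code, keeping a constant-factor loss in error.

Patel, Persiano, Seo, and Yeo [18] represent sets by random linear systems and obtain error probability exactly $p$. Their Theorem 1.2 states that this is possible under pure privacy with $k\varepsilon\log e$ bits and a random hash function. Theorem 5.2 shows that this statement cannot hold for large universes. Their construction needs a vector in $\mathbb F^k$ for each item, any $k$ of them linearly independent, where $|\mathbb F|=1+e^\varepsilon$. The Vandermonde rows that they use have this property only when $d\le|\mathbb F|$. Their construction for approximate privacy does not have this problem.

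Lemma 4.1 is a stability version of a special case of the optimality theorem of Ghosh, Roughgarden, and Sundararajan [10]. Two other results are close in spirit to Theorem 4.3. Steinke, Nasr, and Jagielski [20] show that the number of correct guesses about uniformly random private bits is dominated by that of independent randomized response. Goyal et al. [11] show that optimally accurate two-party private protocols imply oblivious transfer.

The space needed for $k$-wise independent bits is classical [1, 4], and Siegel [19] proved a time–space lower bound for $k$-wise independent hashing. We need a version for biased, almost independent bits, which we prove by cell sampling [17]. Space lower bounds for private streaming are known for other problems, under cryptographic assumptions [5] and for user-level privacy under continual release [8].

## 4 Optimal error forces independence

We first turn an accurate estimate into an accurate test.

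**Lemma 4.1.** *Consider an $(\varepsilon,\delta)$-differentially private representation with excess $\gamma$. If $x$ and $x+e_i$ are inputs, then*
$$P_x[D_i>x_i]+P_{x+e_i}[D_i\le x_i]\le2p+3u^3(\gamma+\delta).$$

*Proof.* Let $P^v$ be the output distribution when entry $i$ of $x$ is replaced by $v$. This is a valid input for every $0\le v\le u$. For $0\le j<u$ put
$$\eta_j=P^j[D_i>j]+P^{j+1}[D_i\le j].$$
Applying privacy to the complements of these two events gives $2-\eta_j\le e^\varepsilon\eta_j+2\delta$. Hence $\eta_j\ge2p-\delta$. Repeated use of privacy also gives
$$P^v[D_i>j]\ge a^{j-v}P^j[D_i>j]-u\delta\qquad(v\le j),$$
$$P^v[D_i\le j]\ge a^{v-j-1}P^{j+1}[D_i\le j]-u\delta\qquad(v>j).$$

Define weights $\pi_0=\pi_u=1$ and $\pi_v=1-a$ for $0<v<u$. For every $0\le j<u$ we have
$$\sum_{v\le j}\pi_va^{j-v}=\sum_{v>j}\pi_va^{v-j-1}=1.$$
Since $|D_i-v|=\sum_{j\ge v}\mathbf 1[D_i>j]+\sum_{j<v}\mathbf 1[D_i\le j]$, it follows that
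$$\sum_v\pi_v\,\mathbb E_{P^v}|D_i-v|\ \ge\ \sum_j\eta_j-u^2(u+1)\delta .$$

For the geometric mechanism, all the inequalities above are equalities with $\delta=0$. Thus $\sum_v\pi_vg(v)=2pu$, and for our representation the left side is at most $2pu+(u+1)\gamma$. Using $\eta_{j'}\ge2p-\delta$ for all $j'\ne j$, we get
$$\eta_j\le2p+(u+1)\gamma+(u^3+u^2+u)\delta .$$
Taking $j=x_i$ proves the lemma. ∎

Next we show that an accurate test determines the likelihood ratio. For a signed measure $\mu$, let $\|\mu\|$ be the total mass of $|\mu|$. We write $LP$ for the measure with density $L$ with respect to $P$.

**Lemma 4.2.** *Let $P,P'$ be $(\varepsilon,\delta)$-close, and let $E$ be an event with $P(E)+P'(E^c)\le2p+\eta$, where $\eta\ge0$. Let $L=e^\varepsilon$ on $E$ and $L=e^{-\varepsilon}$ on $E^c$. Then $\|P'-LP\|\le4(\eta+\delta)$.*

*Proof.* Let $\mu_1$ be the restriction of $e^\varepsilon P-P'$ to $E$, and let $\mu_2$ be the restriction of $e^\varepsilon P'-P$ to $E^c$. By closeness, the negative part of each has mass at most $\delta$. Moreover,
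$$\mu_1(E)+\mu_2(E^c)=(1+e^\varepsilon)\big(P(E)+P'(E^c)\big)-2\le4\eta .$$
Therefore $\|P'-LP\|=\|\mu_1\|+a\|\mu_2\|\le4\eta+4\delta$. ∎

Together, the two lemmas give the structure theorem.

**Theorem 4.3.** *In an exact representation, every input $x$ satisfies*
$$\frac{dP_x}{dP_0}=\prod_{i:\,x_i\neq0}\frac{G(x_i,D_i)}{G(0,D_i)}.\tag{1}$$
*Under $P_0$, conditioned on almost any value of $\rho$, the estimates $D_1,\dots,D_d$ are $k$-wise independent, each with distribution $G(0,\cdot)$.*

*Proof.* The ratio $G(v+1,y)/G(v,y)$ equals $e^\varepsilon$ if $y>v$ and $e^{-\varepsilon}$ otherwise. Lemmas 4.1 and 4.2 therefore give
$$P_{x+e_i}=\frac{G(x_i+1,D_i)}{G(x_i,D_i)}\,P_x .$$
Walking from $0$ to $x$ by unit increments proves (1).

Fix a set $T$ of $k$ indices. Let $\mu_\rho$ be the distribution of $(D_i)_{i\in T}$ under $P_0$ given $\rho$, and put $\nu(y)=\mu_\rho(y)/\prod_{i\in T}G(0,y_i)$. Since $\rho$ has the same distribution under $P_x$ and $P_0$, the density (1) has conditional expectation $1$ given $\rho$. Thus, almost surely,
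$$\sum_y\nu(y)\prod_{i\in T}G(x_i,y_i)=1\qquad\text{for all }x\in\{0,\dots,u\}^T.$$
In matrix form this says $G^{\otimes k}\nu=\mathbf 1=G^{\otimes k}\mathbf 1$. The matrix $(a^{|v-y|})_{v,y}$ has determinant $(1-a^2)^u\ne0$, so $G$ is invertible. Hence $\nu=\mathbf 1$. ∎

## 5 Lower bounds on space and access time

We now allow small positive $\gamma$ and $\delta$. Let $b_i=\mathbf 1[D_i>0]$. The next lemma says that on the zero vector, no fixed pattern of many of these bits is likely.

**Lemma 5.1.** *Let $1\le r\le k/2$ be an integer. Consider an $(\varepsilon,\delta)$-differentially private representation with excess $\gamma$, where $\gamma+\delta\le d^{-9r}$. With probability at least $2/3$ over $\rho$, every $Q\subseteq[d]$ with $|Q|\ge d^{3/4}$ and every $c\in\{0,1\}^Q$ satisfy*
$$P_0[\,b_i=c_i\text{ for all }i\in Q\mid\rho\,]\le d^{-r/8}.$$

*Proof.* Put $Y_i=b_i-p$ and $L_i=1+\sigma Y_i$. Then $L_i=e^\varepsilon$ if $b_i=1$, and $L_i=e^{-\varepsilon}$ otherwise. Write $Y_T$ and $L_T$ for products over $i\in T$, and $P_T$ for the output distribution on the indicator vector of $T$.

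By Lemmas 4.1 and 4.2, for $|T|<k$ and $i\notin T$ we have
$$\|P_{T\cup\{i\}}-L_iP_T\|\le\kappa:=16d^3(\gamma+\delta).$$
Since $L_i\le e$, induction gives $\|P_T-L_TP_0\|\le\kappa\sum_{j<|T|}e^j\le e^{|T|}\kappa$ for $|T|\le k$. Passing to the marginal of $\rho$ yields
$$\mathbb E_\rho\big|\mathbb E_{P_0}[L_T\mid\rho]-1\big|\le e^{|T|}\kappa .$$
For non-empty $T$ we have $Y_T=\sigma^{-|T|}\sum_{U\subseteq T}(-1)^{|T\setminus U|}(L_U-1)$. As $\sigma\ge2/d$, this gives $\mathbb E_\rho|\mathbb E_{P_0}[Y_T\mid\rho]|\le(ed)^{|T|}\kappa$. Define
$$\Delta(\rho)=\sum_{1\le|T|\le2r}\big|\mathbb E_{P_0}[Y_T\mid\rho]\big|.$$
Then $\mathbb E\Delta\le d^{2r}(ed)^{2r}\kappa\le d^{-r}/3$. So $\Delta\le d^{-r}$ with probability at least $2/3$. Fix such a $\rho$.

Let $\mathbb E^*$ denote expectation when the $b_i$ are independent Bernoulli$(p)$ variables. Let $f$ be a function of at most $2r$ of the bits, with $|f|\le1$. It has an orthogonal expansion $f=\sum_T\hat f_TY_T$, in which $\hat f_\emptyset=\mathbb E^*f$ and
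$$|\hat f_T|\le\frac{\mathbb E^*|Y_T|}{(p(1-p))^{|T|}}=2^{|T|}.$$
Hence $\mathbb E_{P_0}[f\mid\rho]\le\mathbb E^*f+4^r\Delta$.

Now let $W=|Q|^{-1}\sum_{i\in Q}(2c_i-1)Y_i$. The power $W^{2r}$ is an average of functions $f$ as above. Integrating Hoeffding's tail bound gives $\mathbb E^*W^{2r}\le2\,r!/(2|Q|)^r\le(r/|Q|)^r$. If the pattern $c$ occurs, then $W\ge p>1/4$. By Markov's inequality, its probability is at most
$$16^r\big((r/|Q|)^r+4^r\Delta\big)\le(8d^{-1/4})^r+(64/d)^r\le d^{-r/8}.\qquad∎$$

**Theorem 5.2.** *Under the assumptions of Lemma 5.1, the table has at least $\frac r8\log d$ bits. If it has $s$ words, and each access on the zero vector makes at most $t$ probes in expectation, then*
$$t=\Omega\left(\min\left\{r,\ \frac{\log d}{\log(2+s/r)}\right\}\right).$$
*For exact representations this holds with $r=\lfloor k/2\rfloor$.*

*Proof.* With probability at least $1/2$ over $\rho$, the expected number of probes for a uniformly random index is at most $2t$. Fix a $\rho$ for which both this and Lemma 5.1 hold. All probabilities below are under $P_0$ given $\rho$.

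Some table has probability at least $2^{-sw}$, and it determines all the bits $b_i$. Lemma 5.1 with $Q=[d]$ gives $sw\ge\frac r8\log d$.

Let $\tau=\lfloor4t\rfloor$. With probability at least $1/2$ over the table and a random index, the access makes at most $\tau$ probes. If $\tau=0$, then half of the estimates do not depend on the table, contradicting Lemma 5.1. So $t\ge1/4$.

Let $n=\lfloor r\log d/(16w)\rfloor\le s$. If $n=0$ then $r=O(1)$ and we are done. Otherwise $n=\Theta(r)$, and we are also done if $\tau>n/2$. So assume $1\le\tau\le n/2$.

Say that a set $C$ of cells *resolves* $i$ if the access to $i$ reads only cells in $C$. The contents of $C$ determine which indices are resolved, and also their estimates. A random set of $n$ cells contains any given set of at most $\tau$ cells with probability at least $(n/2s)^\tau$. Put $\phi=\frac14(n/2s)^\tau$. By averaging, some fixed set $C$ of $n$ cells resolves at least a $2\phi$ fraction of the indices in expectation. It therefore resolves at least $\phi d$ indices with probability at least $\phi$.

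The set $C$ has at most $2^{nw}\le d^{r/16}$ possible contents. One of them thus has probability at least $\phi d^{-r/16}$ and fixes at least $\phi d$ estimates. If $\phi>d^{-1/16}$, this contradicts Lemma 5.1. Hence $(2s/n)^\tau\ge d^{1/16}/4$, which gives the bound. ∎

## 6 Matching mechanisms

### 6.1 An exact representation

Theorem 4.3 prescribes the design. We need a distribution $P_0$ on tables whose estimates are highly independent and have exactly the distribution $G(0,\cdot)$. We start with the set of exceptions.

**Lemma 6.1.** *There is a random set $H\subseteq[d]$, always of size at most $2k$, such that the events $i\in H$ are $2k$-wise independent and have probability $1/d$.*

*Proof.* For $|U|\le2k$ define
$$\Pr[H=U]=\sum_{T\supseteq U,\ |T|\le2k}(-1)^{|T\setminus U|}d^{-|T|}=d^{-|U|}\sum_{j=0}^{2k-|U|}(-1)^j\binom{d-|U|}{j}d^{-j}.$$
The last sum alternates and its terms are non-increasing in magnitude, so it is non-negative. Möbius inversion gives $\sum_{U\supseteq T}\Pr[H=U]=d^{-|T|}$ for all $|T|\le2k$. The case $T=\emptyset$ shows that we have a distribution, and the other cases give independence. ∎

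Fix a prime $q$ between $3d(u+1)$ and $6d(u+1)$. Choose $\varphi\colon\mathbb F_q\to\{0,\dots,u\}$ with
$$|\varphi^{-1}(y)|\le\left\lfloor\frac{q\,G(0,y)}{1-1/d}\right\rfloor\quad\text{for all }y.$$
This is possible because the right sides sum to at least $q+q/d-(u+1)\ge q$. It follows that there is a distribution $R$ with
$$G(0,y)=\Big(1-\frac1d\Big)\frac{|\varphi^{-1}(y)|}q+\frac1d\,R(y).\tag{2}$$

Let $A$ be a matrix over $\mathbb F_q$ with $d$ rows. Under $P_0$, the table consists of a uniformly random vector $h$ and an independent set $H$ from Lemma 6.1, in which each $i\in H$ carries an independent label $\ell_i\sim R$.

We store the labelled set in a dictionary with $O(k)$ words and constant access time [9]. Its layout is a fixed function of the labelled set, so it reveals nothing further. The estimator is
$$D_i=\begin{cases}\ell_i&\text{if }i\in H,\\ \varphi((Ah)_i)&\text{otherwise.}\end{cases}$$

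> **Algorithm 1: Exact projection**
>
> **Parameters:** $\varepsilon$ and a matrix $A$.
> **Input:** A $k$-sparse histogram $x$.
> **Output:** A private representation of $x$.
>
> (1) For each $i$ with $x_i\ne0$, draw $y_i\sim G(x_i,\cdot)$ independently.
> (2) Draw a table from $P_0$, conditioned on $D_i=y_i$ for all these $i$.
> (3) Release the table.

**Lemma 6.2.** *Let $T$ be a set of at most $2k$ indices that contains the support of $x$. Suppose that the rows of $A$ indexed by $T$ are linearly independent. Then the output distribution $P_x$ of Algorithm 1 satisfies (1), and under $P_x$ the estimates $(D_i)_{i\in T}$ are independent with distributions $G(x_i,\cdot)$.*

*Proof.* By Lemma 6.1 and (2), under $P_0$ the estimates indexed by $T$ are independent with distribution $G(0,\cdot)$. The event in Step (2) therefore has probability $\prod_{i:x_i\ne0}G(0,y_i)>0$, which gives (1). Multiplying the distribution of $(D_i)_{i\in T}$ under $P_0$ by the density (1) proves the second claim. ∎

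**Theorem 6.3.** *There is a constant $C$ such that for $Ck\le s\le d$ there is an exact representation with $s$ words and access time $O(\min\{k,\log d/\log(s/k)\})$, both in the worst case. Any $k$ estimates have the same joint distribution as under the dense geometric mechanism.*

*Proof.* Take $A$ from Lemma 2.2 with $n=2k$ and $s'=\Theta(s)$. By Lemma 6.2, Equation (1) holds for every input. The likelihood ratio between neighboring inputs is thus $G(x_i+1,D_i)/G(x_i,D_i)=e^{\pm\varepsilon}$, so privacy is pure. For accuracy, apply Lemma 6.2 to the support of $x$ together with the $k$ queried indices.

An access makes one dictionary lookup and reads the entries of $h$ selected by one row of $A$. This takes $O(\log d/\log(s/k))$ probes. Choosing $s'=8k$ instead gives $O(k)$ probes. ∎

**Sampling.** Step (2) can be carried out as follows, assuming exact sampling from real probabilities.

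- Put each index $i$ of the support into $H$, with label $y_i$, with probability $R(y_i)/(d\,G(0,y_i))$.
- For each other index of the support, choose $(Ah)_i$ uniformly from $\varphi^{-1}(y_i)$. Let $h$ be a uniform solution of these equations.
- Complete $H$ outside the support, with labels drawn from $R$. The probability of a completion depends only on its size.

**Variants.** The construction uses only that $G$ has polynomially many outputs, all possible on input $0$. It therefore also applies to the real-valued vectors of [2], where it reproduces the Laplace mechanism clamped to $[0,u]$ and rounded to multiples of $1/d$.

For an explicit version, take $A$ to be a Vandermonde matrix over $\mathbb F_q$ and store $h$ in the polynomial evaluation structure of Kedlaya and Umans [13]. For any constant $c>0$ this gives $k^{1+c}\operatorname{polylog}d$ bits and $\operatorname{polylog}d$ time on a word RAM.

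### 6.2 Faster access with approximate privacy

When $\delta>0$, the relevant rows only have to be independent with high probability. We use the uniform hashing construction of Pagh and Pagh [16], and include a proof because we need an exponentially small failure probability.

Let $1\le r<k$ and $m=64(k+1)$. Let $A'$ be the matrix of Lemma 2.2 with $n=r$ and $s'=\Theta(s)$. Obtain $f_1,f_2\colon[d]\to[m]$ by applying $A'$ to two independent uniform vectors and reducing modulo $m$. Each function is $r$-wise independent and takes each value with probability at most $2/m$. Let row $i$ of $A$ be row $i$ of $A'$ followed by the vector $e_{f_1(i)}+e_{f_2(i)}\in\mathbb F_q^m$.

**Lemma 6.4.** *Any fixed set of at most $k+1$ rows of $A$ is linearly dependent with probability at most $4m2^{-r}$.*

*Proof.* Let $U$ be the support of a linear dependency. The columns of $A'$ force $|U|>r$. The remaining columns force the multigraph with edges $\{f_1(i),f_2(i)\}$, $i\in U$, to have no vertex of degree one. Hence none of its components has more vertices than edges, ignoring isolated vertices.

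Taking whole components and then a connected part of one more, we find $r$ edges on at most $r+1$ vertices. Such edges exist with probability at most
$$\binom{k+1}r\binom m{r+1}\Big(\frac{2(r+1)}m\Big)^{2r}\le\frac{e^2m}{r+1}\Big(\frac{4e^2(k+1)}m\Big)^r\le4m2^{-r}.\qquad∎$$

**Theorem 6.5.** *There is a constant $C$ such that for $0<\delta<1$ and $Ck\le s\le d$ there is an $(\varepsilon,\delta)$-differentially private representation with excess $0$, $s$ words, and worst-case access time*
$$O\left(\frac{\log d}{\log\big(s/\min\{k,\log(d/\delta)\}\big)}\right).$$

*Proof.* Let $\delta_0=p\delta/(2u)$ and $r=\lceil\log(4m/\delta_0)\rceil=O(\log(d/\delta))$. If $r\ge k$, use Theorem 6.3. Otherwise draw $f_1,f_2$ independently of $x$, and store their seeds in the table.

Toss a coin with heads probability $\delta/2$. On heads, or if the rows on the support of $x$ are dependent, store a flag and $x$ itself in a dictionary. Otherwise run Algorithm 1 with the matrix $A$. An access evaluates $O(1)$ rows of $A'$ and makes $O(1)$ further probes, which gives the time bound.

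Fix two neighboring inputs. With probability at least $1-\delta$, the coin shows tails and the rows on the union of their supports are independent. Given any such coin and seeds, Lemma 6.2 shows that the two output distributions are $(\varepsilon,0)$-close. This proves privacy.

For accuracy, apply Lemmas 6.2 and 6.4 to the support of $x$ together with $i$. Since $g(x_i)\ge p$, the expected error is at most
$$(1-\delta/2)\big(g(x_i)+u\delta_0\big)\le g(x_i).\qquad∎$$

Suppose that $\log^2d\le\log(1/\delta)\le k/\log d$, and apply Theorem 5.2 with $r=\lfloor\log(1/\delta)/(9\log d)\rfloor$. Then $r=\Omega(\log d)$ and $\log(2+s/r)=O(\log(s/\log(1/\delta)))$. The upper and lower bounds match, which proves part 3 of Theorem 1.1.

## 7 Building the representation from a stream

Algorithm 1 sees the whole input at once. In this section we take $u=1$ and let the set arrive as a stream of $k$ symbols from $[d]\cup\{\bot\}$. Two streams are neighbors if one results from the other by replacing one symbol with $\bot$.

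After $j$ symbols, the algorithm holds a state $Z_j$ of $B$ bits. Updates may depend on $j$, on $\rho$, and on fresh coins, and the estimates are $D_i(\rho,Z_k)$. We call the algorithm *state-private* if $(\rho,Z_j)$ is $(\varepsilon,\delta)$-differentially private for each $j$ separately. This is weaker than event-level pan-privacy [7], so our lower bound also applies in that model. Excess $\gamma$ means that each estimate is wrong with probability at most $p+\gamma$.

Put $\zeta=\gamma+\delta+k/d$. We run the algorithm on the stream $(\bot,J_2,\dots,J_k)$, where the $J_j$ are independent and uniform in $[d]$. Let $F^j_i$ be the probability that $D_i=1$ when the algorithm is continued from $(\rho,Z_j)$ on uniformly random items. Then $F^1_i,\dots,F^k_i=D_i$ is a martingale.

**Lemma 7.1.** *For a state-private algorithm with excess $\gamma$, there is a step $1\le j<k$ with*
$$\frac1d\sum_i\mathbb E\big(F^{j+1}_i-F^j_i\big)^2\le\nu:=\frac{8\zeta}{\sigma(k-1)}.$$

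*Proof.* Fix $i$. Let $P$ be the distribution of $(\rho,Z_1,Z_k)$, and let $P'$ be its distribution when the first symbol is $i$ instead of $\bot$. Both arise from $(\rho,Z_1)$ by the same random process, so they are $(\varepsilon,\delta)$-close. We have $P[D_i=1]\le p+\gamma+k/d$ and $P'[D_i=0]\le p+\gamma$. Lemma 4.2 gives
$$\|P'-(a+\sigma D_i)P\|\le8\zeta .$$

The function $D_i-F^1_i$ is bounded by $1$ in absolute value and has mean zero under both $P$ and $P'$. Integrating it against the signed measure above yields
$$\sigma\,\mathbb E(D_i-F^1_i)^2=\sigma\,\mathbb E\big[D_i(D_i-F^1_i)\big]\le8\zeta .$$
Martingale increments are orthogonal, so $\sum_j\mathbb E(F_i^{j+1}-F^j_i)^2\le8\zeta/\sigma$. Averaging over $i$ and $j$ proves the lemma. ∎

The next lemma is the standard information bound for prediction (cf. [12]). A *sample* of a vector $W\in[0,1]^d$ is a pair $(I,Y)$, where $I$ is uniform in $[d]$ and $Y\sim\mathrm{Bernoulli}(1/4+W_I/2)$.

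**Lemma 7.2.** *Let $W\in[0,1]^d$ be a random vector that takes at most $2^{B+1}$ values for each $\rho$. For every $n\ge1$ there are $m<n$ and a predictor $\psi$ with values in $[0,1]$ such that*
$$\mathbb E\,|W_I-\psi(\rho,S,I)|\le\sqrt{2(B+1)/n},$$
*where $S$ consists of $m$ independent samples of $W$ and $I$ is a fresh uniform index.*

*Proof.* Given $\rho$, the mutual information between $W$ and $n$ samples is at most $B+1$ nats. By the chain rule, some sample $(I,Y)$ contributes at most $(B+1)/n$ given the preceding samples $S$. Let $\psi=\mathbb E[W_I\mid\rho,S,I]$. The contribution equals the expected KL divergence of $\mathrm{Bernoulli}(1/4+W_I/2)$ from $\mathrm{Bernoulli}(1/4+\psi/2)$. By Pinsker's inequality it is at least $\frac12\mathbb E(W_I-\psi)^2$. The lemma follows from Jensen's inequality. ∎

**Theorem 7.3.** *Fix $\varepsilon\in(0,1]$. If $\gamma+\delta$ is sufficiently small and $d$ is sufficiently large, the minimum memory of a state-private algorithm with excess $\gamma$ is $\Theta(\min\{d,k/(\gamma+\delta)\})$ bits. All constants depend only on $\varepsilon$.*

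*Proof.* For the upper bound we use the randomized bit table of Dwork et al. [7]. Let $p'=p(1-\delta)$. Initialize $\lceil k/(\gamma+p\delta)\rceil$ independent Bernoulli$(p')$ bits, and map items to bits with a universal hash function taken from $\rho$. When an item arrives, redraw its bit from Bernoulli$(1-p')$.

Neighboring streams change the distribution of at most one bit. Since $1-p'=e^\varepsilon p'+\delta$, each state is private. Reading an item's bit gives the wrong answer with probability at most $p'+(\gamma+p\delta)=p+\gamma$. Alternatively, $d$ bits suffice with no hashing.

For the lower bound, take $j$ from Lemma 7.1 and write $V=F^j$, $V'=F^{j+1}$, and $J=J_{j+1}$. The item $J$ occurs in the stream, so $\mathbb EV'_J=\Pr[D_J=1]\ge1-p-\gamma$. It is independent of $(\rho,Z_j)$, so $\mathbb EV_J\le p+\gamma+k/d$. With $b=1-2p>0$ we get
$$\mathbb EV'_J-\mathbb EV_J\ge b-2\zeta.\tag{3}$$

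Let $W$ be $V$ or $V'$ according to a fair coin. Apply Lemma 7.2 with $n=\lfloor b^2/(16\nu)\rfloor$, which is positive for small $\zeta$, and put $\beta=\sqrt{2(B+1)/n}$. On a fresh index, the predictor has mean error at most $2\beta$ for each of $V$ and $V'$. Let $S$ and $S'$ consist of $m$ samples of $V$ and $V'$, respectively. We bound the left side of (3) in three steps.

First, $J$ is independent of $(\rho,V,S)$, so $\mathbb E|V_J-\psi(\rho,S,J)|\le2\beta$.

Second, the KL divergence between $\mathrm{Bernoulli}(1/4+v/2)$ and $\mathrm{Bernoulli}(1/4+v'/2)$ is at most $\frac43(v-v')^2$. Given $(\rho,V,V',J)$, the divergence between $S$ and $S'$ thus has expectation at most $\frac43n\nu$. Pinsker's inequality gives
$$|\mathbb E\psi(\rho,S,J)-\mathbb E\psi(\rho,S',J)|\le\sqrt{n\nu}\le b/4 .$$

Third, privacy makes $J$ look almost fresh even after it has been inserted. Replacing one item by another takes two neighboring steps. So for each $i$, the distribution of $(\rho,Z_{j+1})$ given $J=i$ is $(2\varepsilon,4\delta)$-close to its unconditional distribution. The mean prediction error at index $i$ is a function of $(\rho,Z_{j+1})$ with values in $[0,1]$. Averaging over $i$, we obtain
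$$\mathbb E|V'_J-\psi(\rho,S',J)|\le e^{2\varepsilon}\cdot2\beta+4\delta\le15\beta+4\zeta .$$

Combining these bounds with (3) gives $b-6\zeta\le17\beta+b/4$. For $\zeta\le b/12$ this implies $\beta\ge b/68$, and hence $B+1=\Omega(n)=\Omega(k/\zeta)$. The additive $1$ is absorbed when $\zeta$ is small. Finally, $k/\zeta\ge\frac12\min\{d,k/(\gamma+\delta)\}$. ∎

In particular, with excess $0$ and $\delta\le k/d$, a state-private algorithm needs $\Omega(d)$ bits even for $k=2$. Offline, $O(k\log d)$ bits suffice by Theorem 6.3. Without privacy, a Bloom filter reaches the same error in one pass with $O(k)$ bits.

## 8 Open problems

Can the bounds of Theorem 6.3 be attained explicitly on a word RAM? By Theorem 4.3, this would yield an equally efficient $k$-wise independent hash function with marginals $G(0,\cdot)$.

We have also not determined the optimal access time for $\delta=0$ and very small positive excess, where Theorem 5.2 applies but Theorem 6.5 does not. Finally, it would be interesting to find the tight form of Theorem 7.3 for histograms with large entries.
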